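# COLUMN SUBSET SELECTION WITH OUTLIERS: MEETING THE OUTLIER BUDGET EXACTLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In column subset selection with outliers, a few columns must reconstruct a matrix after at most $m$ columns are discarded. The benchmark is the best rank-$k$ approximation with the same budget. The best existing algorithm exceeds this budget: at constant accuracy it discards $(1+\delta)m$ columns and selects $O(k/\delta^2)$. Making it respect the budget raises the count to $O(k+k^{1/3}m^{2/3})$. The obstacle is that the last inliers to be reconstructed are a tiny minority, which leverage scores cannot distinguish from the outliers. We show that, after a suitable rescaling, inner products reveal sets in which this minority is much denser. For every integer $t\ge1$, this gives a deterministic $(1+\varepsilon)$-approximation, in polynomial time for fixed $t$ and with no assumption on the input. For constant $\varepsilon$ and $K=O(k/\varepsilon^2)$, it selects $\widetilde O(K^t+K\delta^{-1/t})$ columns and discards at most $(1+\delta)m$. With $\widetilde O(K^t+m^{1/t})$ columns it discards at most $m$. Under the Dense versus Random conjecture, the exponent is optimal when $k=m^{1/t^2}$ and $t\ge2$. For every fixed exponent $\kappa\le1/4$ and $k=m^\kappa$, our best bound is then optimal up to a factor of about $\sqrt k$.

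## 1 INTRODUCTION

Column subset selection (CSS) approximates a matrix by the span of a few of its own columns. A single corrupted column can dominate the squared error, so Bhaskara & Kumar (2018) allow a prescribed number of columns to be set aside.

**Column Subset Selection with Outliers.** Given $A\in\mathbb R^{n\times d}$ and $k,m\in[d]$, let

$$f^\star=\mathrm{OPT}_{k,m}(A)=\min_{|N|\le m}\ \min_{\dim W\le k}\ \|(I_n-\Pi_W)A_{[d]\setminus N}\|_F^2 .$$

A solution is a pair of disjoint sets $S,N\subseteq[d]$ of selected and discarded columns. Its error is $\|(I_n-\Pi_{A_S})A_{[d]\setminus N}\|_F^2$. It is a $(1+\varepsilon)$-approximation if this is at most $(1+\varepsilon)f^\star$.

The closest result is due to Anonymous (2027). Their ridge-leverage peeling algorithm finds a $(1+\varepsilon)$-approximation with $|S|=O(k/\varepsilon^2)$ and $|N|\le(1+\varepsilon)m$, and they ask whether the excess over $m$ can be removed. The excess matters, because an algorithm that discards more data than its benchmark can be arbitrarily worse when both are scored on equally many columns. One can always move the surplus outliers into $S$. At constant accuracy this costs $O(k/\delta^2)+\delta m$ columns, which is $O(k+k^{1/3}m^{2/3})$ for the best slack $\delta$.

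Sharper leverage-score arguments meet a barrier. Suppose that a $\delta$ fraction of the remaining columns lies in a $k$-dimensional subspace. Their average leverage is forced below the overall average only if the rank exceeds $k/\delta$. This is the threshold of Hardt & Moitra (2013), and it leads to $\sqrt{km}$ columns for the exact budget. For matroids given by a rank oracle, a square-root dependence cannot be avoided (Svitkina & Fleischer, 2011). To do better, one must use the geometry of the columns, even when they are noisy and arbitrarily ill-conditioned.

### 1.1 Our Contributions

We pass this barrier on every input. For constant $\varepsilon$, the dependence on $1/\delta$ can be any small power, at the price of an additive polynomial in $k$. With no slack, the same holds for the dependence on $m$.

Our peeling step shrinks a column of high ridge leverage instead of deleting it. If most inliers are left untouched, we are close to a small set of columns with good coverage. If many inliers are shrunk, they all end with nearly the same length in the whitened coordinates, and they still correlate with a $k$-dimensional subspace. They must then have large inner products with each other. Whitening also limits how many columns can correlate with any one column. So the columns most correlated with some inlier form a set, which we call a *link*, where inliers are far more frequent. We whiten that link afresh and repeat. The inlier fraction cannot exceed one, so the first case soon occurs.

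**Table 1:** $(1+\varepsilon)$-approximations for constant $\varepsilon$ and $\delta\le\varepsilon$. Here $K=O(k/\varepsilon^2)$ and $t\ge1$ is any integer.

| Method | Columns | Outliers | Running time |
|---|---|---|---|
| Bhaskara & Kumar (2018) | $O\big(k\delta^{-6}(\log\frac dm+\frac1\delta)\big)$ | $(1+\delta)m$ | near-linear for fixed $k,\delta$ |
| Anonymous (2027) | $O(k/\delta^2)$ | $(1+\delta)m$ | near-linear for fixed $k,\delta$ |
| Same, selecting the surplus | $O(k+k^{1/3}m^{2/3})$ | $m$ | polynomial |
| Theorem 3.8 | $\widetilde O(K^t+K\delta^{-1/t})$ | $(1+\delta)m$ | polynomial for fixed $t$ |
| Theorem 4.1 | $\widetilde O(K^t+m^{1/t})$ | $m$ | polynomial for fixed $t$ |

Table 1 lists the bounds. For constant $\varepsilon$, the results are as follows.

- **Small slack.** $\widetilde O(K^t+K\delta^{-1/t})$ columns suffice. Already $t=2$ gives $\widetilde O(k^2+k/\sqrt\delta)$, which is below $k/\delta$ when $\delta\ll1/k$.
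- **No slack.** $\widetilde O(K^t+m^{1/t})$ columns suffice. For $m\ge K$, a sharper form with the best $t$ gives $\widetilde O\big(\sqrt K\,e^{\sqrt{\ln K\ln m}}\big)$. This is $m^{o(1)}$ when $k=m^{o(1)}$, in which case the time is quasi-polynomial.
- **Near-optimality.** Let $k=m^\kappa$ with fixed $\kappa\le1/4$. Under the Dense versus Random conjecture, no polynomial-time algorithm improves on $e^{\sqrt{\ln k\ln m}}=m^{\sqrt\kappa}$ by a power of $m$, even if it may output an arbitrary subspace.

The gain is for small or zero slack. At $\delta=\varepsilon$, the algorithm of Anonymous (2027) is faster and selects fewer columns.

### 1.2 Other Related Work

Algorithms for PCA with outliers that keep both $k$ and $m$ exact have an exponent that grows with the dimension or the rank (Simonov et al., 2019; Dahiya et al., 2021). Gao et al. (2025) give worst-case subspace recovery with a relaxed budget. Recovery below the Hardt–Moitra threshold is known for smoothed inputs (Bhaskara et al., 2019) and under distributional assumptions on the inliers (Raghavendra & Yau, 2020; Bakshi & Kothari, 2021).

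The coordinate analogue of our problem is Minimum $p$-Union, which asks for $p$ sets with the smallest union. Chlamtáč et al. (2017) study it with the log-density method of Bhaskara et al. (2010). Our links are a geometric counterpart of their step of guessing a vertex and restricting to its neighborhood. Our lower bound uses their conjecture and hard distribution. Bhaskara & Kumar (2018) already connected the exact budget with dense subgraph problems.

Several tools are borrowed. The bound on the inliers' total score and the final residual trimming follow Anonymous (2027). Lowering leverage scores by reweighting comes from Cohen et al. (2015; 2017) and is related to the transform of Forster (2002). The inner-product estimate is the bound of Welch (1974), and Rahmani & Atia (2017) use mutual coherence to detect inliers in random models. Our rounding combines a known determinantal identity (see Dereziński et al., 2020) with conditional expectations, as in Deshpande & Rademacher (2010).

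## 2 PRELIMINARIES

**Notation.** The columns of $A$ are $a_1,\dots,a_d$. The *residual* of column $j$ with respect to a subspace $W$ is $\rho_j(W)=\|(I_n-\Pi_W)a_j\|^2$. For $S\subseteq[d]$, we write $\rho_j(S)$ for its residual with respect to $\mathrm{span}(A_S)$. We set $x_+=\max\{x,0\}$, and $\widetilde O$ hides logarithmic factors. Inputs are rational, and running times count bit operations.

**Parameters and scale estimate.** Throughout, $\varepsilon,\delta\in(0,1]$, $t\ge1$ is an integer, and

$$\eta=\frac1{\lceil 20/\varepsilon\rceil},\qquad K=\frac{8k}{\eta^2}.$$

In particular, $(1+\eta)^4\le2$. Let $W^\star$ be a subspace attaining $f^\star$. The algorithm uses an estimate $\widehat f>0$ of $f^\star$, which Appendix A.5 obtains by enumeration.

**Ridge leverage scores.** For $Y\subseteq[d]$, weights $w_j>0$ and $\lambda>0$, put

$$H=\Big(I_n+\lambda^{-1}\sum_{j\in Y}w_ja_ja_j^\top\Big)^{-1},\qquad Z=\mathrm{tr}(I_n-H).\tag{1}$$

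The ridge leverage score of the weighted column $\sqrt{w_j}a_j$ is $w_ja_j^\top Ha_j/\lambda$, and these scores sum to $Z$. We have $0\prec H\preceq I_n$. Lowering a weight can only increase $H$ in the semidefinite order.

## 3 BICRITERIA APPROXIMATION WITH SMALL OUTLIER SLACK

This section proves the bound for $(1+\delta)m$ discarded columns.

**Algorithm overview.** We first solve a counting problem at a single threshold $\theta>0$. Fix an unknown subspace $W$ of dimension at most $k$, and call

$$J=\{j\in[d]:\rho_j(W)\le\theta\}$$

the *close* columns. A set $S$ *covers* column $j$ if $\rho_j(S)\le(1+5\eta)\theta$. We want to cover almost as many columns as are close. They need not be the same columns. Sections 3.1 and 3.2 do this by repeatedly finding a few columns that cover many. Section 3.3 reduces the squared error to counts at a short sequence of thresholds.

### 3.1 Soft Peeling and Links

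> **Algorithm 1** SOFTPEEL
>
> **Input:** a set $Y\subseteq[d]$, a threshold $\theta>0$, and a parameter $h>0$.
>
> 1. Set $\lambda\leftarrow h\theta$ and $w_j\leftarrow1$ for all $j\in Y$. Maintain $H$ and $Z$ as in (1).
> 2. While some $j\in Y$ has $w_ja_j^\top Ha_j>(1+\eta)^2\theta$, set $w_j\leftarrow w_j/(1+\eta)$.
> 3. Return $w$, the untouched set $U=\{j\in Y:w_j=1\}$, and the peeled set $D=Y\setminus U$.

At the end of a call, define the whitened columns $b_j=\sqrt{w_j/\theta}\,H^{1/2}a_j$ for $j\in Y$.

**Lemma 3.1.** *SOFTPEEL runs in time polynomial in its input size and $1/\eta$. Its output has the following properties.*

*(a) $\|b_j\|^2\le(1+\eta)^2$ for all $j\in Y$, and $\|b_j\|^2>1+\eta$ for all $j\in D$.*

*(b) $\sum_{j\in Y}b_jb_j^\top\preceq hI_n$, and $hZ=\sum_{j\in Y}\|b_j\|^2\le2|Y|$.*

*(c) Let $P$ be the orthogonal projector onto $H^{1/2}W$. Then $\|b_j\|^2\le\|Pb_j\|^2+\rho_j(W)/\theta$ for all $j\in Y$, and $\sum_{j\in Y}\|Pb_j\|^2\le hk$.*

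*(d) $\|Pb_j\|^2>\eta$ for all $j\in D\cap J$, and $|D\cap J|\le hk/\eta$.*

The count in (d) says nothing once $hk/\eta$ exceeds the number of close columns. In that range we use inner products. A *link* of a call is a nonempty set of the form

$$\{j\in Y:\langle b_i,b_j\rangle^2\ge s\},\qquad i\in Y,\ s>0.$$

A call has at most $|Y|^2$ links. They can be listed exactly, because $\langle b_i,b_j\rangle^2=w_iw_j(a_i^\top Ha_j)^2/\theta^2$ is rational.

**Lemma 3.2.** *If $|D\cap J|\ge|Y\cap J|/2>0$, then some link $Y'$ satisfies*

$$|Y'\cap J|\ \ge\ \frac{|Y\cap J|}{K}\Big(1+\frac{|Y'|}{h}\Big).$$

Take $h=|Y|/q$ for some $q>K$. The link then keeps a $1/K$ share of the close columns, and their fraction grows by a factor larger than $q/K$.

### 3.2 Column Selection at a Single Threshold

The next lemma turns weights into actual columns.

**Lemma 3.3.** *Given the output of SOFTPEEL and $\nu>0$, one can find $S\subseteq Y$ in deterministic polynomial time such that*

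$$\sum_{j\in U}\rho_j(S)+\nu|S|\ \le\ \theta\sum_{j\in U}\|b_j\|^2+\nu Z.$$

A *piece* is a pair $(S,C)$ such that $C\ne\emptyset$ and $S$ covers every column in $C$.

**Lemma 3.4.** *From any call to SOFTPEEL with $U\ne\emptyset$, one can compute in polynomial time a piece with $S\subseteq Y$, $C\subseteq U$ and*

$$|S|\le\frac{2Z}{\eta}\cdot\frac{|C|}{|U|}.$$

Suppose that $p$ more columns must be covered, and that they make up at least an $\alpha\in(0,1]$ fraction of the candidates. Set

$$q=K\lceil\alpha^{-1/t}\rceil,\qquad \ell=\lceil\log_2(4/\alpha)\rceil,\qquad B=\max\{4q/\eta,\ 4\ell K^t\}.$$

We call a piece *cheap* if $|S|\le B\min\{1,|C|/p\}$. A cheap piece is small, and its cost is at most proportional to the progress it makes.

> **Algorithm 2** FINDPIECE
>
> **Input:** a nonempty set $X\subseteq[d]$, a threshold $\theta$, a target $p\ge1$, and $\alpha$.
>
> 1. Set $\mathcal F_0\leftarrow\{X\}$, $\mathcal F_i\leftarrow\emptyset$ for $i\ge1$, and $h'\leftarrow2p/(\eta\ell K^t)$.
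> 2. For $i=0,\dots,t-1$ and each $Y\in\mathcal F_i$:
>    - Run SOFTPEEL$(Y,\theta,|Y|/q)$. Add its links to $\mathcal F_{i+1}$, and let $U_0$ be its untouched set.
>    - For $r=1,\dots,\ell$, let $U_r$ be the untouched set of SOFTPEEL$(U_{r-1},\theta,h')$.
> 3. Apply Lemma 3.4 to every call whose untouched set is nonempty.
> 4. Return a cheap piece if one was found, and FAIL otherwise.

The calls with parameter $h'$ handle the case where $Z$ comes mostly from peeled columns, which need not be covered.

**Lemma 3.5.** *If $|X\cap J|\ge p\ge\alpha|X|$, then FINDPIECE returns a cheap piece.*

Removing the covered columns and repeating gives the guarantee at one threshold.

**Theorem 3.6.** *There is a deterministic procedure COVER$(X,\theta,\alpha)$ that selects at most $\ell B$ columns of $X$ and covers at least*

$$\max_{\dim W\le k}\big|\{j\in X:\rho_j(W)\le\theta\}\big|-\alpha|X|$$

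*columns of $X$. Its running time is $(|X|+1)^{2t}$ times a polynomial in the input size, $t$ and $1/\eta$.*

### 3.3 Combining Thresholds and Residual Trimming

One initial call accounts for all small residuals and leaves $O(m/\eta)$ candidates. This is why our column bound does not depend on $d$.

> **Algorithm 3** LINKCSS
>
> **Input:** $A,k,m,\varepsilon,\delta,t$, and an estimate $\widehat f>0$.
>
> 1. Set $\theta_0\leftarrow\eta\widehat f/m$, $\lambda_0\leftarrow\eta\widehat f/k$, $\alpha\leftarrow\eta\delta/4$, and $M\leftarrow\lfloor(1+\delta)m\rfloor$.
> 2. Run SOFTPEEL$([d],\theta_0,m/k)$. Apply Lemma 3.3 with $\nu=\eta\lambda_0$ to obtain $S_0$.
> 3. Set $X\leftarrow\{j:\rho_j(S_0)>\theta_0\}$. If $|S_0|>K$ or $|X|>2m/\eta$, return FAIL.
> 4. Let $\theta_i=(1+\eta)^i\theta_0$, and let $L$ be the least index with $\theta_L\ge2\widehat f/(\delta m)$.
> 5. Set $S\leftarrow S_0\cup\bigcup_{i=0}^L\mathrm{COVER}(X,\theta_i,\alpha)$.
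> 6. Let $N$ consist of the $\min\{M,d-|S|\}$ columns outside $S$ with the largest $\rho_j(S)$. Return $(S,N)$.

For a subspace or a column set, write $\Phi(\cdot)=\sum_{j=1}^d\min\{\rho_j(\cdot),\theta_0\}$.

**Lemma 3.7.** *If $\widehat f\ge f^\star$, then Algorithm 3 does not fail, and*

$$\Phi(S_0)\le(1+\eta)^3\big(\Phi(W^\star)+\eta\widehat f\big).$$

The error after trimming is an integral, over thresholds, of the number of retained columns above each threshold. Lemma 3.7 controls this integral below $\theta_0$, and Theorem 3.6 controls it above.

**Theorem 3.8.** *For every input and every integer $t\ge1$, a deterministic algorithm returns a $(1+\varepsilon)$-approximation with $|N|\le(1+\delta)m$ and*

$$|S|=O\Big(\varepsilon^{-3}\log^3\!\Big(\frac2{\varepsilon\delta}\Big)\big(K^t+K\delta^{-1/t}\big)\Big).$$

*The hidden constant is absolute. The running time is $(2m/\varepsilon)^{O(t)}$ times a fixed polynomial in the input size.*

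## 4 EXACT-BUDGET APPROXIMATION

Theorem 3.8 lets us make the slack so small that all surplus outliers can be selected. Balancing $\delta m$ against $K\delta^{-1/t}$ gives the main result.

**Theorem 4.1.** *Let $\Lambda=\varepsilon^{-3}\log^3(2m/\varepsilon)$. For every input and every integer $t\ge1$, a deterministic algorithm with the running time of Theorem 3.8 returns disjoint sets $S,N$ such that*

$$|N|\le m,\qquad \|(I_n-\Pi_{A_S})A_{[d]\setminus N}\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}_{k,m}(A),$$

$$|S|=O\Big(\Lambda\big(K^t+(K^tm)^{1/(t+1)}\big)\Big)=O\big(\Lambda(K^t+m^{1/t})\big).$$

*If $m\ge K$ and $t$ is a nearest integer to $\sqrt{\ln m/\ln K}$, then $|S|=O\big(\Lambda\sqrt K\,e^{\sqrt{\ln K\ln m}}\big)$.*

For the lower bound we use the following special case of the hypergraph conjecture of Chlamtáč et al. (2017). In their terminology, the two log-densities are $\gamma-1$ and $\gamma'-1$.

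**Conjecture 4.2 (Dense versus Random).** *Fix an integer $u$ and rationals $\gamma,\gamma'$ with $2<\gamma<u$ and $1<\gamma'<\gamma$. Let $k=\lceil n^{1/\gamma}\rceil$. No polynomial-time algorithm does both of the following for all large $n$.*

- *It accepts every $u$-uniform hypergraph on $n$ vertices in which some $k$ vertices contain at least $k^{\gamma'}$ edges.*
- *It rejects, with probability $1-o(1)$, the random hypergraph in which each $u$-set is an edge independently with probability $n^{\gamma-u}$.*

**Theorem 4.3.** *Assume Conjecture 4.2, and fix $0<\kappa\le1/4$ and $\zeta>0$. No polynomial-time algorithm finds, on every instance with $k\le m^\kappa$ and $f^\star=0$ and $m$ sufficiently large, a set $N$ with*

$$|N|\le m\quad\text{and}\quad\mathrm{rank}(A_{[d]\setminus N})\le m^{\sqrt\kappa-\zeta}.$$

An algorithm with any finite approximation ratio must have zero error when $f^\star=0$, so the theorem applies to it. For $k=m^\kappa$ and constant $\varepsilon$, Theorem 4.1 uses $\widetilde O(\sqrt k\,m^{\sqrt\kappa})$ columns in polynomial time. For $\kappa=1/t^2$ it uses $\widetilde O(m^{\sqrt\kappa})$, so the two exponents agree for every $t\ge2$.

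## 5 CONCLUSION

For constant accuracy, the outlier budget can be met exactly in polynomial time with $\mathrm{poly}(k)$ columns plus an arbitrarily small power of $m$. Under the Dense versus Random conjecture, this tradeoff is nearly the best possible. We have not closed the factor $\sqrt k$ between the points $k=m^{1/t^2}$. We also do not know whether the exponent of the running time can be made independent of $t$.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system. It has not been independently refereed.

## A PROOFS FOR THE BICRITERIA APPROXIMATION

### A.1 Soft Peeling and Links

*Proof of Lemma 3.1.* Since $H\preceq I_n$, the weight of column $j$ is lowered only while $w_j\|a_j\|^2>\theta$. It is therefore lowered $O(\eta^{-1}\log(2+\|a_j\|^2/\theta))$ times. All weights, and hence all entries of $H$, are rationals of polynomial bit length. This gives the running time.

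(a) The upper bound is the stopping condition. Just before the last reduction of $w_j$, we had $w_ja_j^\top Ha_j>(1+\eta)^2\theta$. That reduction divides $w_j$ by $1+\eta$, and $H$ never decreases. So $\|b_j\|^2>1+\eta$ at the end.

(b) By (1), $\sum_jw_ja_ja_j^\top=h\theta(H^{-1}-I_n)$. Hence $\sum_jb_jb_j^\top=h(I_n-H)\preceq hI_n$. Take traces and apply (a).

(c) The vector $\sqrt{w_j/\theta}\,H^{1/2}\Pi_Wa_j$ lies in the range of $P$. Since $w_j\le1$ and $H\preceq I_n$,

$$\|(I_n-P)b_j\|^2\le\frac{w_j}\theta\,\|H^{1/2}(I_n-\Pi_W)a_j\|^2\le\frac{\rho_j(W)}\theta .$$

Also, (b) gives $\sum_j\|Pb_j\|^2\le h\,\mathrm{tr}P\le hk$.

(d) For $j\in D\cap J$, parts (a) and (c) give $\|Pb_j\|^2>(1+\eta)-1=\eta$. Summing over these columns gives $\eta|D\cap J|\le hk$. □

*Proof of Lemma 3.2.* Let $E=D\cap J$, $T=\sum_{j\in E}b_jb_j^\top$ and $g_{ij}=\langle b_i,b_j\rangle^2$. By Cauchy–Schwarz, $\|P\|_F^2\le k$ and Lemma 3.1(d),

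$$\sum_{i,j\in E}g_{ij}=\|T\|_F^2\ge\frac{\mathrm{tr}(PT)^2}k\ge\frac{\eta^2|E|^2}k .$$

So some $i\in E$ has $\sum_{j\in E}g_{ij}\ge\sigma$, where $\sigma=\eta^2|E|/k$. For this $i$, Lemma 3.1(a,b) gives $g_{ij}\le2$ for all $j$, and $\sum_{j\in Y}g_{ij}\le h\|b_i\|^2\le2h$.

Put $Y_s=\{j\in Y:g_{ij}\ge s\}$. Then $\int_0^2|Y_s\cap J|\,ds\ge\sigma$ and $\int_0^2|Y_s|\,ds\le2h$. Therefore

$$\int_0^2\Big(|Y_s\cap J|-\frac\sigma4\Big(1+\frac{|Y_s|}h\Big)\Big)ds\ \ge\ \sigma-\frac\sigma2-\frac\sigma2=0 .$$

The integrand is nonnegative for some $s\in(0,2]$. For that $s$, the set $Y_s$ is nonempty, so it is a link. Finally, $\sigma/4\ge\eta^2|Y\cap J|/(8k)=|Y\cap J|/K$. □

### A.2 Rounding Weights to Columns

*Proof of Lemma 3.3.* Let $V$ have columns $\sqrt{w_j/\lambda}\,a_j$ for $j\in Y$, so that $H=(I_n+VV^\top)^{-1}$. The principal minors of $V^\top V$, including the empty one, sum to $\det(I_n+VV^\top)$. Thus

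$$\Pr[S]=\frac{\det(V_S^\top V_S)}{\det(I_n+VV^\top)}$$

is a distribution on the linearly independent subsets of $Y$.

For any vector $a$, the Gram determinant of $[V_S,a]$ equals $\det(V_S^\top V_S)\,\|(I_n-\Pi_{A_S})a\|^2$. Summing over $S$ and applying the matrix determinant lemma gives

$$\mathbb E\|(I_n-\Pi_{A_S})a\|^2=\frac{\det(I_n+VV^\top+aa^\top)-\det(I_n+VV^\top)}{\det(I_n+VV^\top)}=a^\top Ha .$$

Hence $\mathbb E[I_n-\Pi_{A_S}]=H$. It follows that $\mathbb E|S|=\mathbb E\,\mathrm{tr}\,\Pi_{A_S}=Z$. For $j\in U$ we have $w_j=1$, so $\mathbb E\rho_j(S)=\theta\|b_j\|^2$. The required inequality therefore holds with equality in expectation.

To derandomize, note that its left side is an affine function of $\Pi_{A_S}$. Decide the columns one at a time. Let $S_1$ be the set included so far, let $R$ be the undecided set, and put $Q=I_n-\Pi_{A_{S_1}}$. Gram determinants factor under this projection, so $S\cap R$ has the distribution above for the matrix $QV_R$. The conditional expectation of $I_n-\Pi_{A_S}$ is then

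$$(I_n+QV_RV_R^\top Q)^{-1}-\Pi_{A_{S_1}},$$

a rational matrix computable in polynomial time. Excluding the next column $j$ always has positive probability, and including it does exactly when $Qa_j\ne0$. At each step, take the available choice with the smaller conditional expectation of the left side. □

*Proof of Lemma 3.4.* If $Z=0$, all columns in $Y$ are zero, and $(\emptyset,U)$ works. Otherwise apply Lemma 3.3 with $\nu=\eta\theta|U|/Z$, and let $C$ be the set of covered columns of $U$. By Lemma 3.1(a) and $(1+\eta)^2+\eta\le1+4\eta$,

$$(1+5\eta)\theta\,(|U|-|C|)+\nu|S|\le(1+4\eta)\theta|U| .$$

Rearranging gives $2|C|\ge(1+5\eta)|C|\ge\eta|U|(1+|S|/Z)$. This shows both that $C\ne\emptyset$ and that $|S|$ obeys the stated bound. □

### A.3 Covering at a Single Threshold

*Proof of Lemma 3.5.* Start from $Y_0=X$. Whenever the call SOFTPEEL$(Y_i,\theta,|Y_i|/q)$ peels at least half of $Y_i\cap J$, let $Y_{i+1}\in\mathcal F_{i+1}$ be the link from Lemma 3.2. Then

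$$|Y_{i+1}\cap J|\ge\frac{|Y_i\cap J|}K,\qquad \frac{|Y_{i+1}\cap J|}{|Y_{i+1}|}>\frac qK\cdot\frac{|Y_i\cap J|}{|Y_i|}.$$

After $t$ such steps, the fraction of close columns would exceed $\alpha(q/K)^t\ge1$, which is impossible. So for some $i\le t-1$, the call on $Y_i$ peels fewer than half of its close columns. We have $|Y_i\cap J|\ge p/K^{t-1}$. Since $q\ge K$, we also have $|Y_i\cap J|\ge\alpha|Y_i|$. The untouched set $U_0$ of this call therefore satisfies

$$|U_0\cap J|\ge\frac p{2K^{t-1}},\qquad |U_0\cap J|\ge\frac\alpha2|U_0|.\tag{2}$$

*Case 1: $|U_0|\ge p$.* This call has $Z\le2q$ by Lemma 3.1(b). Its piece satisfies

$$|S|\le\frac{4q}\eta\cdot\frac{|C|}{|U_0|}\le B\min\{1,|C|/p\},$$

so it is cheap.

*Case 2: $|U_0|<p$.* By Lemma 3.1(d), each of the next $\ell$ calls peels at most

$$\frac{h'k}\eta=\frac p{4\ell K^{t-1}}$$

close columns. By (2), these calls together lose at most half of $U_0\cap J$. Hence

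$$|U_\ell|\ge\tfrac12|U_0\cap J|\ge\tfrac\alpha4|U_0|\ge2^{-\ell}|U_0|>0 .$$

So some $r\in[\ell]$ has $|U_r|\ge|U_{r-1}|/2$. For the call that produces $U_r$, Lemma 3.1(b) gives $Z\le2|U_{r-1}|/h'\le4|U_r|/h'$. Its piece satisfies

$$|S|\le\frac{8|C|}{\eta h'}=4\ell K^t\,\frac{|C|}p .$$

Since $|C|\le|U_0|<p$, this piece is cheap. □

*Proof of Theorem 3.6.* COVER makes one trial for each $p_0\in\{0,\dots,|X|\}$. A trial starts with $X'=X$ and $p=p_0$. While $p>\alpha|X|$, it calls FINDPIECE$(X',\theta,p,\alpha)$. If the call fails, the trial is abandoned. If it returns $(S,C)$, the trial selects $S$, removes $C$ from $X'$, and subtracts $|C|$ from $p$. COVER returns the columns selected by the completed trial with the largest $p_0$.

A completed trial covers at least $p_0-\alpha|X|$ distinct columns. Now fix any $W$ of dimension at most $k$, and consider the trial with $p_0=|X\cap J|$. Each step removes at most $|C|$ close columns. So every call has $|X'\cap J|\ge p>\alpha|X'|$, and the trial completes by Lemma 3.5. This proves the coverage bound.

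Suppose that a completed trial makes calls with targets $p_0>\dots>p_s>\alpha|X|$. All its pieces are cheap. The last one selects at most $B$ columns. For $i<s$, piece $i$ selects at most $B(1-p_{i+1}/p_i)\le B\ln(p_i/p_{i+1})$ columns. The total is at most $B(1+\ln(1/\alpha))\le\ell B$.

There are $O(|X|^2)$ calls to FINDPIECE. Each makes at most $(\ell+1)\sum_{i<t}|X|^{2i}$ calls to SOFTPEEL, always on original columns of $A$. The running time follows from Lemmas 3.1 and 3.4. □

### A.4 The Initial Selection

*Proof of Lemma 3.7.* Apply Lemma 3.1 to the call in step 2, with $W=W^\star$. Use (c) when $\rho_j(W^\star)\le\theta_0$, and (a) otherwise. In both cases,

$$\theta_0\|b_j\|^2\le(1+\eta)^2\min\{\rho_j(W^\star),\theta_0\}+\theta_0\|Pb_j\|^2 .$$

Here $h\theta_0=\lambda_0$ and $hk\theta_0=\eta\widehat f$. Summing over $j$ gives

$$\lambda_0Z\le(1+\eta)^2\Phi(W^\star)+\eta\widehat f .$$

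Each peeled column $j$ contributes at most $\theta_0\le\theta_0\|b_j\|^2$ to $\Phi(S_0)$. Adding these contributions to the inequality of Lemma 3.3 yields

$$\Phi(S_0)+\eta\lambda_0|S_0|\le(1+\eta)\lambda_0Z\le(1+\eta)^3\big(\Phi(W^\star)+\eta\widehat f\big).$$

This proves the stated bound. Moreover, $\Phi(W^\star)\le f^\star+m\theta_0\le(1+\eta)\widehat f$, so the right side is at most $2\widehat f$. Therefore $|S_0|\le2\widehat f/(\eta\lambda_0)\le K$ and $|X|\le\Phi(S_0)/\theta_0\le2m/\eta$, and the algorithm does not fail. □

### A.5 Proof of Theorem 3.8

*Error.* Suppose that $\widehat f\ge f^\star$. Let $G(s)$ and $G^\star(s)$ count the columns with $\rho_j(S)>s$ and $\rho_j(W^\star)>s$, respectively. Trimming removes the largest residuals, so

$$\text{error}=\int_0^\infty(G(s)-M)_+\,ds,\qquad f^\star=\int_0^\infty(G^\star(s)-m)_+\,ds .$$

Columns outside $X$ have residual at most $\theta_0$, and $\alpha|X|\le\delta m/2$. Theorem 3.6 therefore gives

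$$G\big((1+5\eta)\theta_i\big)\le G^\star(\theta_i)+\delta m/2\qquad(0\le i\le L).\tag{3}$$

Let $c=(1+\eta)(1+5\eta)$. We claim that

$$(G(cs)-M)_+\le(G^\star(s)-m)_+\qquad\text{for all }s\ge\theta_0.\tag{4}$$

If $s\le\theta_L$, take the least $\theta_i\ge s$. Then $\theta_i\le(1+\eta)s$, and (3) gives $G(cs)-G^\star(s)\le\delta m/2$. The left side is an integer, so it is at most $\lfloor\delta m\rfloor=M-m$.

If $s>\theta_L$, use $G^\star(\theta_L)\le m+f^\star/\theta_L\le m+\delta m/2$. Now (3) gives $G(cs)\le(1+\delta)m$, and so $G(cs)\le M$. This proves (4).

Below $\theta_0$, we have

$$\int_0^{\theta_0}G(cs)\,ds\le\Phi(S)\le\Phi(S_0),\qquad \Phi(W^\star)\le\int_0^{\theta_0}(G^\star(s)-m)_+\,ds+\eta\widehat f .$$

Substitute $cs$ for $s$ in the error integral, and apply (4) and Lemma 3.7:

$$\text{error}\le c\Big(\Phi(S_0)+\int_{\theta_0}^\infty(G^\star(s)-m)_+\,ds\Big)\le c(1+\eta)^3\big(f^\star+2\eta\widehat f\big).\tag{5}$$

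If also $\widehat f\le2f^\star$, this is at most $e^{13\eta}f^\star\le e^{0.65\varepsilon}f^\star\le(1+\varepsilon)f^\star$.

*The scale estimate.* The case $A=0$ is trivial. Otherwise scale $A$ to an integer matrix and let $F=\|A\|_F^2$. A nonzero residual $\rho_j(S)$ is a ratio of two positive integer Gram determinants. By Hadamard's inequality, it is at least $F^{-n}$.

Run Algorithm 3 with $\widehat f=F^{-n}/2$ and with each successive doubling, up to the first value above $F$. Return the solution of least error among the runs that do not fail. If $f^\star\ge F^{-n}/2$, some estimate lies in $[f^\star,2f^\star]$, and we are done. Otherwise (5) applies to the first estimate and bounds its error by $e^{11\eta}F^{-n}/2<F^{-n}$. That error is then zero. This includes the case $f^\star=0$.

*Columns and time.* Every run that does not fail selects at most $K+(L+1)\ell B$ columns. Here

$$\ell=O\Big(\log\frac2{\varepsilon\delta}\Big),\qquad L=O(\ell/\eta),\qquad B=O\big(\ell K^t+\eta^{-2}K\delta^{-1/t}\big),$$

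which gives the bound on $|S|$. There are polynomially many estimates, and step 3 ensures that $|X|\le2m/\eta$ in every call to COVER. The running time follows from Theorem 3.6. □

## B PROOFS FOR THE EXACT BUDGET

### B.1 Proof of Theorem 4.1

Let $\delta$ be the largest integer power of two that is at most $\min\{1,(K/m)^{t/(t+1)}\}$. Then $\delta\ge1/(2m)$, and

$$\delta m\le(K^tm)^{1/(t+1)},\qquad K\delta^{-1/t}\le2\max\big\{K,(K^tm)^{1/(t+1)}\big\}.$$

Apply Theorem 3.8, and move $(|N|-m)_+\le\delta m$ indices from $N$ to $S$. The moved columns now have zero residual, and no other residual increases. This proves the error bound and the first bound on $|S|$. The second follows because $(K^tm)^{1/(t+1)}$ is a weighted geometric mean of $K^t$ and $m^{1/t}$.

For the last claim, write $m=K^{x^2}$ with $x\ge1$, so that $|t-x|\le1/2$. The two terms of the first bound are powers of $K$, with exponents $t$ and

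$$\frac{t+x^2}{t+1}=x+\frac{(x-t)(x-1)}{t+1}.$$

Since $0\le x-1\le t$, both exponents are at most $x+1/2$. Finally, $K^x=e^{\sqrt{\ln K\ln m}}$. □

### B.2 Proof of Theorem 4.3

Suppose that such an algorithm exists. Choose rationals $\gamma>1/\sqrt\kappa\ge2$ and $\gamma'\in(1,\gamma)$ with $\gamma'/\gamma^2>\sqrt\kappa-\zeta$. Put $\xi=1-\gamma'/\gamma$, and fix an integer $u$ with $u\xi\ge\gamma+2$. Let $k=\lceil n^{1/\gamma}\rceil$ and $p=\lceil k^{\gamma'}\rceil=\Theta(n^{1-\xi})$.

We build a distinguisher. Given a hypergraph with $d$ edges, accept at once if $d\notin[n^\gamma/(2u!),\,2n^\gamma/u!]$. For the random hypergraph this has probability $o(1)$. Otherwise let $A$ be the $n\times d$ incidence matrix, and set $m=d-p=\Theta(n^\gamma)$. By the choice of $\gamma$ and $\gamma'$, for large $n$ we have

$$k\le m^\kappa,\qquad m^{\sqrt\kappa-\zeta}\le p/u .$$

Run the algorithm within its time bound. Accept if it returns $N$ with $|N|\le m$ and $\mathrm{rank}(A_{[d]\setminus N})\le p/u$, and reject otherwise.

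If some $k$ vertices contain at least $k^{\gamma'}$ edges, then $p$ columns lie in a $k$-dimensional coordinate subspace. So $f^\star=0$, and the distinguisher accepts.

Conversely, suppose that the last test accepts. A column basis of $A_{[d]\setminus N}$ has at most $p/u$ members, so it is supported on at most $p$ vertices. Every retained column is supported on those vertices, and at least $p$ columns are retained. Hence some $p$ vertices contain $p$ edges. In the random hypergraph, a union bound shows that this has probability at most

$$n^p\big(p^un^{\gamma-u}\big)^p=\big(O(n^{1+\gamma-u\xi})\big)^p=o(1).$$

The distinguisher therefore rejects the random hypergraph with probability $1-o(1)$, contradicting Conjecture 4.2. □
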